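# Extracting the Effects of Higher Order Sequence Features Without Knowing the Binding Register

Claude

*Autonomous unpublished manuscript*

**Abstract.** A peptide can bind a class II MHC in several registers, and binding assays do not report which one was used. Effects of sequence features are therefore extracted either from libraries engineered to fix the register, or by local search over alignments. In this work we give a polynomial time algorithm that recovers a binding model of any fixed order from unaligned peptides, under an arbitrary and unknown distribution of registers. Every position may interact with every other. We require that the total effect on each position is bounded, that the ends of the binding core are selective, and that each terminal position prefers some residue to another by a factor greater than two. We show that this factor is sharp. When all registers are equally likely we remove the assumptions on the ends, and show that the worst case cost of a hidden register is quadratic in the peptide length. Finally, we show that second order models become hard to learn by statistical queries when only the best register is reported.

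## 1 Introduction

Class II Major Histocompatibility Complexes (MHCs) hold a short core of a longer peptide in a groove that is open at both ends. The offset of this core is called the register. Any statement about the effect of a residue on binding refers to a position in the core, so it depends on a quantity that is usually unobserved.

Dai et al. [10] extracted first and second order effects from yeast display libraries whose flanking residues force a single register, and found the two orders to be of comparable importance. Their unaligned data were used only for testing. Training on such data is normally done by alternating between alignment and fitting [3, 14, 16, 17], which can stop at a local optimum. It is natural to ask whether higher order effects can be extracted from unaligned peptides efficiently, or even uniquely.

Existing guarantees address interactions and hidden offsets separately. Models with interactions can be learned in polynomial time from aligned samples [8, 13]. A hidden register turns such a model into a mixture with one component per offset, and the guarantees for mixtures in [2] require sparse separators and rank conditions. Moment methods recover a fixed signal from shifted copies with independent noise [1, 4], which is analogous to a first order model. Convolutional filters can be learned from labels that average over overlapping windows with known weights [11]. We know of no earlier polynomial time guarantee for a densely interacting core with an unknown distribution of offsets.

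In this work we provide one. Our algorithm never aligns a peptide, and it succeeds even when the register of every individual peptide is ambiguous. We locate the exact anchor strength at which the guarantee fails, give an explicit estimator for libraries with no register preference, and show that scoring a peptide by its best window, as in [10, 16], leads to a harder learning problem.

## 2 Modelling the Outcome of an Experiment with Unaligned Peptides

### 2.1 Preliminaries

Fix an alphabet $\Sigma$ of size $q\ge2$ and a core length $n$. A sequence feature of order $k$ is a product of $k$ indicators $\mathbb 1_{l=a}$ at distinct positions. A function on $\Sigma^n$ has order at most $k$ if it is a linear combination of features of order at most $k$.

Let $E_I$ average over uniformly random residues at the positions $I$. The canonical decomposition of [10] writes a function as a sum of positional functions
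$$f=\sum_T f_T,\qquad f_T=\prod_{l\in T}(1-E_l)\prod_{l\notin T}E_l\,f.$$
We write $\|f\|$ for the largest absolute value of $f$, $\|f\|_2$ for its root mean square, and $\operatorname{osc}f$ for $\max f-\min f$.

The *width* of $f$ is $\max_l\sum_{T\ni l}\|f_T\|$. Bounded width is the usual assumption for learning from aligned data [13]. It does not limit the number of interactions, and it does not imply that Gibbs sampling mixes quickly.

The *spread* $\partial_lf(s)$ is the difference between the largest and smallest values of $f$ as residue $l$ of $s$ is varied.

### 2.2 Surviving Peptides Form a Mixture over Registers

Let $g:\Sigma^n\to\mathbb R$ be a score with mean zero, and let $P_g(s)\propto e^{g(s)}$. In the kinetic model of [10], $g$ is the altered rate of dissociation up to an additive constant, and $P_g$ is the distribution of cores after a round of enrichment.

Now take a uniformly random library of peptides of length $L=n+m-1$, so that there are $m$ registers. Suppose a molecule occupies register $j\in\{0,\dots,m-1\}$ with probability $\pi_j$, and survives with probability proportional to $e^{g}$ evaluated on its core. A surviving peptide $X$ can then be generated as follows:

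1. Draw a register $J$ from $\pi$.
2. Draw the core $X_{J+1},\dots,X_{J+n}$ from $P_g$.
3. Draw all other residues independently and uniformly.

We denote the law of $X$ by $Q(g,\pi)$. For first order $g$ this is the classical model of motif discovery [14].

We always pad $X$ on both sides with fresh uniform residues. The window $W_t=(X_{t+1},\dots,X_{t+n})$ is then defined for every integer $t$.

## 3 Extracting Effects under an Unknown Register Preference

### 3.1 Anchors and Selective Ends Are Sufficient

Our assumptions say that the core has a recognizable beginning and end.

**Definition 1.** Position $l$ is an *$\alpha$-anchor* of $g$ if there are residues $a,b$ such that replacing $a$ by $b$ at position $l$ lowers $g$ by at least $\alpha$, whatever the other residues are. The ends of $g$ are *$(d,\beta)$-selective* if, for every $s$, the average of $\partial_lg(s)$ over the first $d$ positions is at least $\beta$, and the same holds for the last $d$ positions.

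Selectivity allows some of these positions to be inert, and allows their preferred residues to change with the rest of the sequence.

**Theorem 1.** *Fix $q$, $k$, $\lambda$, $\beta>0$ and $\alpha>\ln2$. For every sufficiently large constant $d$ there is an algorithm with the following property.*

*Let $n>2d$, and let $g$ have order at most $k$ and width at most $\lambda$. Suppose that positions $1$ and $n$ are $\alpha$-anchors and that the ends are $(d,\beta)$-selective. Let $\pi$ be arbitrary. Given $n$, $\varepsilon\in(0,1)$ and $\operatorname{poly}(L/\varepsilon)$ independent peptides from $Q(g,\pi)$, the algorithm runs in time $\operatorname{poly}(L/\varepsilon)$. With probability at least $0.9$ it returns $\hat g$ and $\hat\pi$ such that*
$$\|\hat g-g\|\le\varepsilon,\qquad \sum_j|\hat\pi_j-\pi_j|\le\varepsilon.$$

The proof is in appendix A. The algorithm is not told which residues the anchors prefer or which positions interact.

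### 3.2 Fitting a Model Without Aligning Peptides

Call a function of a window *balanced* if it averages to zero over its first $d$ residues, and also over its last $d$ residues. Such a function has mean zero on any window that is at least $d$ steps from the true register. Only $2d-1$ offsets remain, and these can be separated at polynomial cost for every $\pi$. We can therefore measure the aligned mean of any balanced function. The use of both ends of a signal to isolate one shift is familiar from multi-target detection [4].

With aligned data one could follow the gradient of the pseudolikelihood [5]. This gradient is not balanced, so we replace it by a combination of two measurable directions.

The first restricts the gradient to sequences whose ends, according to the current model, look unlike the background. Balancing it then introduces only a small error. We arrange for this error to be proportional to the error of the current model, so that it disappears as the model converges. This direction makes progress when the model is roughly correct.

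The second weights the gradient by a contrast between anchor residues. It makes progress when the model is badly wrong.

We show that one fixed combination of the two makes progress for every assignment of the remaining residues. This is why we need no warm start and no decay of correlations.

## 4 Results and Discussion

### 4.1 A Twofold Preference Is the Threshold for Recovery

The condition $\alpha>\ln 2$ cannot be relaxed to any smaller threshold. Some condition on the ends is also needed when $\pi$ is known.

**Theorem 2.**

*(a) Let $0<\alpha<\ln2$. For every $n\ge3$ there are second order scores $g\neq g'$, of width bounded independently of $n$, for which every position is an $\alpha$-anchor and $Q(g,\pi)=Q(g',\pi')$ for some $\pi,\pi'$.*

*(b) For large odd $n$, let $m=n$ and let $\pi$ be binomial with parameters $n-1$ and $1/2$. There are first order scores $g^+,g^-$ of bounded width with $\|g^+-g^-\|=\Omega(1)$ such that distinguishing $Q(g^+,\pi)$ from $Q(g^-,\pi)$ requires $e^{\Omega(\sqrt n)}$ peptides.*

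The proof is in appendix B. In (a), a single interaction between the terminal positions imitates uncertainty in the register. In (b), the effects fade gradually toward the ends of the core.

### 4.2 Unbiased Libraries Need No Anchors

If all registers are equally likely, every aligned statistic can be measured directly. For $\varphi:\Sigma^n\to[-1,1]$ with uniform mean $\bar\varphi$, define
$$\Psi=\bar\varphi+m\sum_{r=0}^{\lceil n/m\rceil-1}\big(\varphi(W_{-rm})-\varphi(W_{-rm-1})\big).\tag{1}$$

**Theorem 3.** *Let $\pi$ be uniform, and let the core have any distribution $P$.*

*(a) $E\Psi=E_P\varphi$ and $|\Psi|\le2L+1$. Hence $O(L^2/\varepsilon^2)$ peptides suffice to estimate $E_P\varphi$ within $\varepsilon$.*

*(b) There is $c=c(q)>0$ such that, for $m,n\ge2$ and $\varepsilon\le c/\sqrt n$, some $\varphi$ requires $\Omega(L^2/\varepsilon^2)$ peptides in the worst case over $P$.*

*(c) Scores of fixed order and bounded width can be recovered as in Theorem 1, with no assumption on the ends.*

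The proof is in appendix C. For a 9 residue core in a 13-mer, equation 1 uses only four windows:
$$\Psi=\bar\varphi+5\big(\varphi(W_0)-\varphi(W_{-1})+\varphi(W_{-5})-\varphi(W_{-6})\big).$$

### 4.3 Learning Becomes Difficult When Only the Best Register Is Reported

So far the registers have contributed additively. Suppose instead that a uniformly random peptide is labelled by its best window, subject to a detection limit:
$$y_g(X)=\max\{0,\,g(W_0),\dots,g(W_{m-1})\}.$$
A statistical query [12] asks for the mean of a function $\varphi(X,y)\in[-1,1]$ to within a tolerance $\tau$. The algorithms above use their data only through averages of this kind.

**Theorem 4.** *For large $n$ there are $m\le\log_2n$ and a family of second order scores with the following property. Any statistical query algorithm that predicts $y_g$ with mean squared error at most $n^{-3}$ needs either $n^{\Omega(\log\log n)}$ queries or tolerance $n^{-\Omega(\log\log n)}$.*

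*Proof.* Identify $\Sigma$ with the integers modulo $q$. Let $m=q^{r-1}$ be the largest power of $q$ not exceeding $\log_2n$. For an $r$-element set $T\subseteq\{4m,\dots,n\}$, let $t_T(X)$ indicate that $\sum_{l\in T}X_l=0$. This is a disjunction of $m$ sequence features, which we index by $u\in H=\{m+1,\dots,2m\}$.

Let $V_u$ be the first order function that, when applied to $W_{2m-u}$, counts the factors of feature $u$ that $X$ fails. Call the residue $0$ a marker, put $z_u=\mathbb 1_{u=0}$, and define
$$g=z_m+z_{2m+1}+\sum_{u\in H}z_u\Big(1-V_u-3\sum_{0<|u'-u|\le m}z_{u'}\Big).$$
We do not center $g$ here. Call a marker isolated if no other marker lies within distance $m$. A window falls into one of three cases:

- It has no marker in $H$, and scores $z_m+z_{2m+1}$.
- It has an isolated marker at $u\in H$, and scores $1-V_u\le1$.
- It has a marker in $H$ that is not isolated, and scores at most $0$.

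Let $\mathcal A$ be the event that $X$ has an isolated marker at position $2m$. Its probability is $q^{-1}(1-1/q)^{2m}\ge1/(qn^2)$. On $\mathcal A$, the $m$ windows evaluate the $m$ features, so $y_g=t_T$.

Off $\mathcal A$, an isolated marker that one window sees in $H$ is seen by another window at position $m$ or $2m+1$. That window is in the first case and scores at least $1$. So off $\mathcal A$ the label does not depend on $T$.

We finish with the orthogonality argument of [6]. The functions $e_T=\mathbb 1_{\mathcal A}(t_T-1/q)$ are pairwise orthogonal and have norm at most $1$. The mean of a query is a number independent of $T$, plus the inner product of $e_T$ with $\varphi(X,1)-\varphi(X,0)$. By Bessel's inequality, that number is a valid answer for all but $4/\tau^2$ sets $T$.

Labels for distinct sets are at squared distance at least $1/(qn)^2$, so a predictor is accurate for at most one set. For a random $T$, an algorithm making $M$ queries therefore succeeds with probability at most $(1+4M/\tau^2)/\binom{n-4m+1}{r}$. Since $r=\Theta(\log\log n)$, the theorem follows. ∎

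The same proof applies to the binary label $\mathbb 1[y_g>0]$. For such labels the overlap of the windows is essential: with independent windows, learning reduces to learning from a single window with one-sided noise [7].

## 5 Conclusion

We have shown that effects of any fixed order can be extracted from unaligned peptides in polynomial time, whatever the register preference, provided the core has selective ends and terminal anchors stronger than twofold. Below this strength the effects need not be identifiable.

Like the hardness result of [10], Theorem 1 is asymptotic in the core length. Its constant $d$ is too large for a 9-mer, and the degree of its polynomial grows with $d$. The estimator of Theorem 3 has small explicit constants, although we have not tested it on experimental data. Both results assume independent flanking residues. We leave open whether the two terminal anchors suffice without selectivity, and whether several alleles can be separated in the same way.

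# Appendix

## A Proof of Theorem 1 (Recovery under an unknown register preference)

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $q,k,\lambda,\alpha,\beta$, and **never on $d$**. Constants that depend on $d$ carry it as a subscript.

Let $K$ be the convex set of functions with mean zero, order at most $k$ and width at most $\lambda$. For $f\in K$, let $E_l^f$ average over residue $l$ according to its conditional law under $P_f$, given all other residues. Note that $E_l^0=E_l$. Since $\partial_lf\le2\lambda$, every such conditional probability is at least $\rho=e^{-2\lambda}/q$.

Let $A$ and $B$ be the first and last $d$ positions, and let $\Pi=(1-E_A)(1-E_B)$. A function $\psi$ is balanced exactly when $\Pi\psi=\psi$.

A *contrast* is one of the at most $q^4$ balanced functions
$$\Delta=(\mathbb 1_{1=a}-\mathbb 1_{1=b})(\mathbb 1_{n=a'}-\mathbb 1_{n=b'}).$$
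Let $\kappa_f$ be its conditional mean under $P_f$, given positions $2,\dots,n-1$. Fix residues witnessing the two anchors, and call the resulting contrast the *true contrast*. Each of its two negative terms has conditional probability at most $e^{-\alpha}$ times that of $(a,a')$. So for the true contrast,
$$\kappa_g\ge\kappa_0:=(1-2e^{-\alpha})\rho^2>0\quad\text{everywhere}.\tag{2}$$
This is our only use of the anchors.

### A.1 Measuring balanced functions

**Lemma 1.** *From $\operatorname{poly}(m/\tau)\log(2/\delta)$ peptides we can, with probability $1-\delta$, estimate $\pi$ within $\tau$ in $\ell_1$, and estimate $E_{P_g}\psi$ within $\tau$ for any given balanced $\psi$ with $\|\psi\|\le1$.*

*Proof.* For any $\psi$, the mean of $\psi(W_t)$ given $J=j$ depends only on $t-j$. Call it $u_{t-j}$. Then
$$E\psi(W_t)=(\pi*u)_t,\qquad u_0=E_{P_g}\psi.\tag{3}$$

For a contrast, $u_i=0$ whenever $i\ne0$, since a terminal residue of the window lies in a flank. Thus $E\Delta(W_t)=\pi_tu_0$. We estimate these $m$ means for every contrast and select the contrast with the largest estimated sum. By (2), that sum is at least $\kappa_0/2$ once the estimates are accurate enough. Discarding negative estimates and normalizing gives $\hat\pi$ to any inverse polynomial accuracy.

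For balanced $\psi$, we have $u_i=0$ whenever $|i|\ge d$, since all of $A$ or all of $B$ lies in a flank. We claim that every vector $u$ supported on $|i|<d$ and every probability vector $\pi$ on the $m$ registers satisfy
$$\|u\|_1\le C_d\,m^{2d-2}\|\pi*u\|_1.\tag{4}$$

Let $z$ lie on the unit circle with argument in $[0,1/m]$. Then $|\sum_j\pi_jz^j|\ge\cos1>1/2$. So the polynomial $\sum_iu_iz^{i+d-1}$, which has degree at most $2d-2$, is bounded by $2\|\pi*u\|_1$ on this arc. Lagrange interpolation at $2d-1$ equally spaced points of the arc proves (4).

Now estimate the vector $\pi*u$ by empirical means $\hat y$. Use linear programming to find $\hat u$, supported on $|i|<d$, that minimizes $\|\hat\pi*\hat u-\hat y\|_1$. Then
$$\|\hat\pi*(\hat u-u)\|_1\le2\|\hat\pi*u-\hat y\|_1\le4d\|\hat\pi-\pi\|_1+2\|\pi*u-\hat y\|_1.$$
Applying (4) with $\hat\pi$, and Hoeffding's inequality to the empirical means, proves the lemma. ∎

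### A.2 Consequences of bounded width

**Lemma 2.** *Let $f,h\in K$.*

*(a) With $v=f-h$, we have $E_l^fv-E_l^hv\ge c(\partial_lv)^2$.*

*(b) Let $w$ have order at most $k$ and width at most $2\lambda$, and let $I$ be any set of positions. Changing one residue changes $\sum_{l\in I}(w-E_l^fw)$ by at most $C$.*

*(c) For every contrast, $\sum_l\|\partial_l\kappa_f\|\le C$.*

*Proof.* (a) The derivative of $E_l^{h+tv}v$ in $t$ is the conditional variance of $v$. For $t\in[0,1]$ each residue has conditional probability at least $\rho$, so this variance is at least $c(\partial_lv)^2$.

For the other parts we use the following fact. If two distributions have a log ratio of oscillation $\omega$, then each is pointwise at least $e^{-\omega}$ times the other, so their $\ell_1$ distance is at most $2\omega$.

(b) The term $w-E_l^fw$ involves only positional functions that contain $l$. Changing residue $j$ therefore changes it by at most $C\sum_{T\supseteq\{j,l\}}(\|w_T\|+\|f_T\|)$. Summing over $l$ counts each $T\ni j$ at most $k$ times.

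(c) For $l\in\{1,n\}$ the spread is zero. Otherwise it is at most $C\sum\|f_T\|$, summed over the sets $T$ that contain $l$ and meet $\{1,n\}$. Summing over $l$ again counts each set at most $k$ times. ∎

The next lemma is a version of the anticoncentration arguments in [8, 13].

**Lemma 3.** *Let $v$ have order at most $k$ on $\Sigma^N$. Consider a distribution in which each residue, given all others, takes every value with probability at least $\rho$. Then for some $l$ we have $\partial_lv\ge(6N)^{-k}\operatorname{osc}v$ with probability at least $\rho^k$.*

*Proof.* Assume $v$ is not constant. Choose a nonempty $T$ maximizing $(3N)^{|T|}\|v_T\|$, and fix $l\in T$. There are at most $N^j$ sets of size $j$, and $\sum_{j\ge1}3^{-j}=1/2$. Hence
$$\sum_{T'\supsetneq T}\|v_{T'}\|\le\tfrac12\|v_T\|,\qquad \operatorname{osc}v\le(3N)^k\|v_T\|.$$

Fix any residues outside $T$. The function $\prod_{j\in T}(1-E_j)v=\sum_{T'\supseteq T}v_{T'}$ then reaches absolute value at least $\|v_T\|/2$. Each factor $1-E_j$ at most doubles the largest absolute value, and $|(1-E_l)v|\le\partial_lv$. So some assignment to $T\setminus\{l\}$ has $\partial_lv\ge2^{-k}\|v_T\|$. This assignment has conditional probability at least $\rho^k$. ∎

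### A.3 Constructing a direction of descent

Fix a candidate $f\in K$ and a contrast $\Delta$, and put $v=f-g$. For $d<i\le n-d$, consider the *block* $V=A\cup B\cup\{i\}$. Fix the residues $x$ outside $V$, which we call the *context*.

In this subsection all functions are restricted to this context. Let $p_f$ and $p_g$ be the conditional laws on $\Sigma^V$, and write $\langle\psi,p\rangle=\sum_{\sigma\in\Sigma^V}\psi(\sigma)p(\sigma)$. Let $\omega$ be the oscillation of $v$ over $\Sigma^V$. We have
$$\omega\le Cd,\qquad\|p_f-p_g\|_1\le2\omega.$$

**The residual.** Choose a contrast $\Delta'$ maximizing $|\langle\Delta',p_f\rangle|$. If the maximum is at least $\kappa_0/2$, let $\nu=\Delta'/\langle\Delta',p_f\rangle$. Otherwise let $\nu=0$. Define
$$r=p_g-\langle\nu,p_g\rangle\,p_f.$$
Then
$$\|\nu\|\le C,\qquad\|r\|_1\le C\omega.\tag{5}$$
Indeed, if $\nu\ne0$ then $\langle\nu,p_f\rangle=1$, so $|\langle\nu,p_g\rangle-1|\le C\omega$. If $\nu=0$ then $\|r\|_1=1$, while (2) gives $\|p_f-p_g\|_1\ge\kappa_0/2$.

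For any balanced $H$,
$$\langle H,r\rangle=\big\langle H-\langle H,p_f\rangle\nu,\;p_g\big\rangle.\tag{6}$$
The function on the right is balanced, and can be computed from $H$ and $f$.

**The gate.** Apply Lemma 2(a) to the pair $g,0$, and use selectivity and the Cauchy–Schwarz inequality. This gives a constant $\theta>0$, independent of $d$, such that
$$\sum_{l\in A}(E_l^gg-E_lg)\ge2\theta d\quad\text{everywhere},\tag{7}$$
and likewise for $B$. Define
$$Y_A=\sum_{l\in A}(f-E_lf),\qquad Y_B=\sum_{l\in B}(f-E_lf).$$
Let $\chi_l$ indicate that both $Y_A$ and $Y_B$ are at least $\theta d$ for every choice of residue $l$. Thus $\chi_l$ does not depend on residue $l$.

**The direction.** For a function $w$, let
$$\phi_w=\sum_{l\in V}\chi_l\,(E_l^fw-w),\qquad S_w=\sum_{l\in A\cup B}(E_l^fw-w),\qquad\psi_w=\Delta\cdot E_1E_nS_w.$$
The function $\psi_w$ is balanced. We define the linear functional
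$$\ell_{i,x}(w)=\langle\Pi\phi_w,r\rangle+d^{-2k-2}\langle\psi_w,r\rangle.$$

**Lemma 4.** *For every contrast, $|\ell_{i,x}(w)|\le Cd\,\omega\|w\|$. If $\Delta$ is the true contrast and $d$ is sufficiently large, then for every $f\in K$, every block and every context,*
$$\ell_{i,x}(f-g)\ge c\,d^{-2k-4}\omega^2.$$

*Proof.* The first claim follows from (5). For the second, we bound the two terms of $\ell_{i,x}(v)$ separately and then distinguish two cases.

*The first term.* Since $\chi_l$ does not depend on residue $l$, we have $\langle\phi_v,p_f\rangle=0$. For the same reason, Lemma 2(a) gives
$$\langle\phi_v,r\rangle=\langle\phi_v,p_g\rangle\ge cF,\qquad F:=\sum_{l\in V}\langle\chi_l(\partial_lv)^2,p_g\rangle\ge0.$$

Fix the residues outside $A$ and draw those in $A$ uniformly. Then $Y_A$ has mean zero, and by Lemma 2(b) each residue changes it by at most $C$. The bounded differences inequality [15] gives
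$$\Pr[Y_A\ge\theta d]\le e^{-2\theta^2d/C^2}.$$
The same holds for $B$.

Now $\phi_v$ vanishes unless both $Y_A$ and $Y_B$ are at least $\theta d$, and $\|\phi_v\|\le(2d+1)\omega$. As $1-\Pi=E_A+E_B-E_AE_B$, we get $\|(1-\Pi)\phi_v\|\le Cde^{-cd}\omega$. With (5), this yields
$$\langle\Pi\phi_v,r\rangle\ge cF-Cde^{-cd}\omega^2.\tag{8}$$

*The second term.* Since $\|\psi_v\|\le2d\omega$, equation 5 gives
$$\langle\psi_v,r\rangle\ge-Cd\,\omega^2.\tag{9}$$

We also need a bound that is useful when $v$ is large. Let $h\in\{f,g\}$. Conditioning on the nonterminal positions shows that
$$\langle\psi_v,p_h\rangle=\langle\kappa_h\,E_1E_nS_v,\;p_h\rangle.$$
By Lemma 2(b), replacing $E_1E_nS_v$ by $S_v$ changes this by at most $C$.

Next, in the $l$th term of the resulting sum, replace $\kappa_h$ by $E_l\kappa_h$. As $|E_l^fv-v|\le4\lambda$, Lemma 2(c) bounds the total change by $C$. The new weight does not depend on residue $l$, so
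$$\Big|\langle\psi_v,p_h\rangle-\sum_{l\in A\cup B}\big\langle(E_l\kappa_h)(E_l^fv-E_l^hv),\;p_h\big\rangle\Big|\le C.$$

For $h=f$ the sum is zero. For $h=g$, equation 2 and Lemma 2(a) show that it is at least $c\mathcal E$, where
$$\mathcal E:=\sum_{l\in A\cup B}\langle(\partial_lv)^2,p_g\rangle.$$
Using $\|\nu\|\le C$, we obtain $\langle\psi_v,r\rangle\ge c\mathcal E-C$. Fix a constant $C_0$, independent of $d$, such that the right side is at least $1$ whenever $\mathcal E>C_0$.

*Case 1: $\mathcal E>C_0$.* By (8) and $\omega\le Cd$,
$$\ell_{i,x}(v)\ge d^{-2k-2}-Cde^{-cd}\omega^2\ge\big(cd^{-2k-4}-Cde^{-cd}\big)\omega^2.$$
This proves the claim for large $d$.

*Case 2: $\mathcal E\le C_0$.* We show that the gate is usually open under $p_g$. Write
$$Y_A=\sum_{l\in A}(v-E_lv)+\underbrace{\sum_{l\in A}(g-E_l^gg)}_{M}+\sum_{l\in A}(E_l^gg-E_lg).$$
The first sum has mean absolute value at most $\sqrt{dC_0}$. The last sum is at least $2\theta d$ by (7).

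For the middle sum we use an argument of Chatterjee [9]. Its $l$th term has conditional mean zero given the other residues, and $|M-E_lM|\le C$ by Lemma 2(b). Therefore
$$\langle M^2,p_g\rangle=\sum_{l\in A}\big\langle(g-E_l^gg)(M-E_lM),\;p_g\big\rangle\le Cd.$$

The same bounds hold for $B$. By Markov's inequality, both $Y_A$ and $Y_B$ are at least $3\theta d/2$ with probability at least $1-C/\sqrt d$. For large $d$, Lemma 2(b) then implies that every $\chi_l$ equals $1$.

Apply Lemma 3 to $v$ on $\Sigma^V$. For some $l\in V$, we have $\partial_lv\ge cd^{-k}\omega$ with probability at least $\rho^k$. Once $C/\sqrt d\le\rho^k/2$, it follows that $F\ge cd^{-2k}\omega^2$. Equations 8 and 9 now give
$$\ell_{i,x}(v)\ge\big(cd^{-2k}-Cde^{-cd}-Cd^{-2k-1}\big)\omega^2,$$
which proves the claim for large $d$. ∎

### A.4 The algorithm

Fix $d$ as in Lemma 4. The functions of mean zero and order at most $k$ form a Euclidean space under $\|\cdot\|_2$. It has an orthonormal product basis of at most $(qn)^k$ functions, each bounded by $C$. In particular $\|w\|\le Cn^{k/2}\|w\|_2$ on this space.

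Let $G_f^\Delta$ be the vector in this space defined by
$$G_f^\Delta\cdot w=\sum_{i=d+1}^{n-d}E_x\,\ell_{i,x}(w),$$
where each context is drawn from its marginal under $P_g$. By (6), each coordinate of $G_f^\Delta$ is the mean under $P_g$ of a balanced function. That function is polynomially bounded, and it is computable from $f$ in polynomial time because the blocks have constant size.

By Lemma 1, we can therefore estimate $G_f^\Delta$ to Euclidean error $\tau$ in time $\operatorname{poly}(L/\tau)$. We use fresh peptides for each estimate and take a union bound over all estimates.

There are known numbers $0<\mu\le1\le R$, with $1/\mu$ and $R$ polynomial in $n$, such that
$$\|G_f^\Delta\|_2\le R\|f-g\|_2\quad\text{for every contrast},\tag{10}$$
$$G_f^\Delta\cdot(f-g)\ge\mu\|f-g\|_2^2\quad\text{for the true contrast}.\tag{11}$$

Equation 10 follows from the first claim of Lemma 4. For (11), apply Lemma 3 to $v=f-g$ under $P_g$. The resulting position lies in some block. For that block, $\omega\ge(6n)^{-k}\operatorname{osc}v\ge(6n)^{-k}\|v\|_2$ with probability at least $\rho^k$. By Lemma 4, these contexts contribute at least $c_dn^{-2k}\|v\|_2^2$, and all other contributions are nonnegative.

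For each contrast, start at $f=0$ and repeatedly replace $f$ by the projection onto $K$ of
$$f-\frac{\mu}{R^2}\,\hat G_f^\Delta,$$
where the hat denotes our estimate. The projection is a convex quadratic program of polynomial size. For the true contrast, equations 10 and 11 show that a step takes the error $e=\|f-g\|_2$ to at most
$$\Big(1-\frac{\mu^2}{2R^2}\Big)e+\frac{\mu\tau}{R^2}.$$
The initial error is at most $\lambda n$, so polynomially many steps reduce it to $3\tau/\mu$.

We now have one candidate per contrast. Return the candidate $\hat g$ that minimizes $\max_\Delta\|\hat G_{\hat g}^\Delta\|_2$. By (10), the candidate from the true contrast scores at most $3R\tau/\mu+\tau$. Hence $\|G_{\hat g}^\Delta\|_2\le5R\tau/\mu$ for every contrast, and (11) gives
$$\|\hat g-g\|_2\le5R\tau/\mu^2.$$
Taking $\tau=\varepsilon/\operatorname{poly}(n)$ yields $\|\hat g-g\|\le\varepsilon$. Lemma 1 supplies $\hat\pi$. ∎

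## B Proof of Theorem 2 (Necessity of conditions on the ends)

All densities below are relative to the uniform distribution.

**(a)** Let $w$ be a positive density on $\Sigma$ that is largest at $a$, with $w(b)/w(a)=\delta$. For $u\in(0,1)$, let $P_u$ have density
$$\big(u\,w(s_1)+(1-u)\,w(s_n)\big)\prod_{l=2}^{n-1}w(s_l).$$
Its logarithm has order at most two, and its width is bounded independently of $n$.

Replacing $a$ by $b$ divides the density by $1/\delta$ at an interior position. It divides the density by at least $1/(u\delta+1-u)$ at position $1$, and by at least $1/((1-u)\delta+u)$ at position $n$. The last two quantities tend to $2$ as $\delta\to0$ and $u\to1/2$. We can therefore fix $\delta$ and $u\ne1/2$ so that every position is an $\alpha$-anchor for both $P_u$ and $P_{1-u}$. These distributions are distinct, since their first residues have different laws.

The distribution $P_u$ places $n-1$ independent residues of density $w$ at offset $0$ or $1$, with probabilities $(u,1-u)$. Pair $P_u$ with $\pi=(1-u,u)$, and pair $P_{1-u}$ with $\pi'=(u,1-u)$. In both cases the total offset has law $(u,1-u)*(1-u,u)$. The two distributions of peptides are therefore equal.

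**(b)** Write $n=2h+1$. Let $\xi:\Sigma\to\{-1,0,1\}$ equal $1$ on one residue, $-1$ on another, and $0$ on the rest. Put $b(z)=e^{-(z-h-1)^2/n}$. For a small constant $\gamma>0$, let $P^\pm$ have density
$$\prod_{l=1}^n\big(1\pm\gamma(-1)^l\,b(l)\,\xi(s_l)\big).$$
The corresponding scores have first order and bounded width, and their effects at position $h+1$ differ by a constant.

For complex $z$, define functions of the peptide by
$$F^\pm(z)=\prod_{t=1}^L\big(1\pm\gamma(-1)^t\,b(t-z)\,\xi(X_t)\big).$$
Outside the core, $b(t-j)\le e^{-n/4}$. So up to an $L^1$ error of $Le^{-n/4}$, the peptide density for $P^\pm$ in register $j$ is $F^\pm(j)$ when $j$ is even and $F^\mp(j)$ when $j$ is odd. It thus suffices to bound the $L^1$ norm of $\sum_j(-1)^j\pi_jF(j)$ for $F=F^+$ and $F=F^-$.

If $|\operatorname{Im}z|\le\sqrt n$, then $\sum_t|b(t-z)|^2\le C\sqrt n$ for an absolute constant $C$. Independence gives
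$$\|F(z)\|_{L^1}\le\|F(z)\|_2\le e^{C\gamma^2\sqrt n}.$$
Let $r=\lfloor\sqrt n\rfloor$. Since $r!\le(\sqrt n)^r$, Cauchy's estimate gives the same bound for the $r$th derivative of $F$ on the real axis, and hence for its $r$th finite differences.

Let $\mathcal S$ shift the argument of $F$ by one. Because $\pi$ is binomial,
$$\sum_j(-1)^j\pi_jF(j)=\Big(\frac{1-\mathcal S}{2}\Big)^{n-1}F(0).$$
This is $2^{-r}$ times a signed average of $r$th differences. Its norm is at most $2^{-r}e^{C\gamma^2\sqrt n}$, which is $e^{-\Omega(\sqrt n)}$ for small $\gamma$. The two peptide distributions are therefore at total variation distance $e^{-\Omega(\sqrt n)}$, and the bound on the number of peptides follows. ∎

## C Proof of Theorem 3 (The cost of a uniformly distributed register)

**(a)** Define $u_i$ for $\varphi$ as in (3). Since $\pi$ is uniform,
$$m\big(E\varphi(W_t)-E\varphi(W_{t-1})\big)=u_t-u_{t-m}.$$
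The sum in (1) therefore telescopes, giving $E\Psi=\bar\varphi+u_0-u_{-m\lceil n/m\rceil}$. A window at offset at most $-n$ lies entirely in the left flank, so the last term equals $\bar\varphi$. The bound on $|\Psi|$ follows from $m\lceil n/m\rceil\le L$.

**(b)** We first find a unit vector $w\in\mathbb R^n$ with $|\pi*w|\le C/L$, where $|\cdot|$ is Euclidean length. If $m\ge n$, take $w=(1,-1,0,\dots,0)/\sqrt2$, for which $|\pi*w|=1/m$.

If $m<n$, let $\zeta$ be an $m$th root of unity closest to $-1$, and set $w_l=\zeta^l\min(l,n+1-l)$. The numbers $\zeta^{-j}$ for $0\le j<m$ sum to zero, and their partial sums have modulus at most $2$. Summation by parts bounds every entry of $\pi*w$ by $2$. Thus $|\pi*w|\le C\sqrt n$, while $|w|\ge cn^{3/2}$. We take the longer of the real and imaginary parts of $w$ and normalize it.

With $\xi$ as in appendix B, let $Z=\sum_lw_l\xi(s_l)$ and $\varphi=\operatorname{sign}Z$. Under the uniform distribution $EZ^2=2/q$ and $EZ^4\le4$, so Hölder's inequality gives $E|Z|\ge c$.

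Let $P$ have density $1+\delta Z$, where $\delta=3\varepsilon/E|Z|$. This is nonnegative by the assumption on $\varepsilon$, since $|Z|\le\sqrt n$. The means of $\varphi$ under $P$ and under a uniform core differ by $3\varepsilon$, so any estimator must distinguish the two.

The peptide density under $P$ is $1+\delta\sum_t(\pi*w)_t\,\xi(X_t)$. Its $\chi^2$ divergence from the uniform distribution is at most $\delta^2|\pi*w|^2\le C\varepsilon^2/L^2$. For $N$ peptides the divergence is at most $(1+C\varepsilon^2/L^2)^N-1$, so distinguishing them requires $N=\Omega(L^2/\varepsilon^2)$.

**(c)** By (a), we can estimate the ordinary pseudolikelihood direction
$$G_f\cdot w=\sum_{l=1}^nE_{P_g}\big[E_l^fw-w\big]=\sum_{l=1}^nE_{P_g}\big[E_l^fw-E_l^gw\big].$$
It satisfies (10) because $|E_l^fw-E_l^gw|\le C\|w\|\,\|f-g\|$. It satisfies (11) by Lemmas 2(a) and 3. The iteration of appendix A.4 then recovers $g$. ∎
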